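# The Memory-Pass-Regret Trade-Off for Streaming Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic combinatorial semi-bandits whose $n$ arms arrive in a $P$-pass stream. The player stores at most $m$ arms, and in each of $T$ rounds pulls a feasible set of at most $k$ stored arms. Let $\alpha_P=\frac{2^P}{2^{P+1}-1}$. For matroid constraints, and for all $P\ge1$, $2k\le m<n$ and $T\ge n^2$, we prove that the minimax regret is
$$\tilde\Theta\left(\sqrt{knT}+\min\{k,n-m\}\left(\frac{(n-m+k)^3}{n^2\kappa}\right)^{1-\alpha_P}T^{\alpha_P}\right),\qquad \kappa=\min\Big\{k,\,1+\frac{mPk}{n}\Big\}.$$
In contrast to the single-arm case, memory trades against regret at a polynomial rate, and reaching the offline regret can take polynomially many passes.

We also determine the worst-case exponent of $T$ beyond matroids when the arm memory is linear in $k$. It is $\alpha_{\lfloor P/2\rfloor}$ for intersections of two matroids, such as bipartite matchings. For three matroids it stays at $2/3$ from two passes up to $\Omega(k)$ passes.

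## 1 Introduction

In the streaming multi-armed bandit (MAB) problem, $n$ stochastic arms go past the player $P$ times, and only the $m$ arms in memory can be pulled. Following [MPK21, AKP22, Wan23, LZWL23], He, Ye and Zhang [HYZ24] obtained the regret
$$\tilde\Theta\Big(\big((n-m)^3/n^2\big)^{1-\alpha_P}T^{\alpha_P}\Big)$$
for every $2\le m<n$ and large $T$. Throughout, tildes hide factors polylogarithmic in $T$.

This line of work has three messages. A memory of $n/2$ arms is no better than a constant one. Each pass moves the exponent one step along $1,\frac23,\frac47,\dots$. About $\log\log T$ passes recover the offline regret.

All three were established for actions that consist of one arm. Often an action is assembled from several arms, as with a spanning tree, an assignment or a slate of items. Memory then plays a second role, because the parts of an action must be present *at the same time*. We ask how memory, passes and regret trade off in this setting, and find that each of the three messages fails.

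### 1.1 Main results

Let $R^\star$ be the expression inside $\tilde\Theta$ in the abstract. We assume $T\ge n^2$ throughout. An algorithm is *compact* if it uses $O(m)$ words and tests feasibility only on stored arms. Our lower bounds do not assume compactness.

**Theorem 1.** For every matroid of rank $k$, every $2k\le m<n$ and every $P\ge1$, a compact $P$-pass algorithm has regret $\tilde O(R^\star)$.

**Theorem 2.** For all $2k\le m<n$ and $P\ge1$, there are a matroid of rank $k$ and a stream on which every $P$-pass algorithm has worst-case regret $\tilde\Omega(R^\star)$.

For $k=1$, the second term of $R^\star$ is the bound of [HYZ24]. For $m\le n/2$, the formula simplifies to $k(n/\kappa)^{1-\alpha_P}T^{\alpha_P}$, where $\kappa$ is the number of arms that can usefully be explored at once. It grows polynomially as $mP$ goes from $n/k$ to $n$. Unless $k$ is polylogarithmic, the offline regret $\tilde O(\sqrt{knT})$ therefore needs $\tilde\Omega(n/m)$ passes, although one pass finds an optimal basis when the weights are known.

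With two matroids, each step of the exponent costs two passes.

**Theorem 3.** Let the feasible sets be the common independent sets of two matroids, each such set having size at most $k$. Let $q=\lfloor P/2\rfloor$.

1. If $m\ge5k+1$, some $P$-pass algorithm has regret $\tilde O(k\,n^{1-\alpha_q}T^{\alpha_q})$.
2. If $n\ge k^2$ and $k\le m\le k^2/(100P)^8$, there is a bipartite multigraph with at most $n$ edges and matching number at most $k$, on whose matchings every $P$-pass algorithm has worst-case regret
$$\Omega\Big(\frac{k^2}{m}\cdot\frac{n^{1-\alpha_q}T^{\alpha_q}}{P^{11}\sqrt{\log T}}\Big).$$

With three matroids, the exponent stops improving.

**Theorem 4.** For every downward-closed family of sets of size at most $k\le m$, two passes give regret $\tilde O(kn^{1/3}T^{2/3})$. For every even $k$, there is an intersection of three partition matroids, with $n=k^2/2+k$ arms and largest feasible size $k$, on which the minimax regret is $\Omega(n^{1/3}T^{2/3})$ whenever $mP\le k^2/64$.

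| | Constraint | Regret | Memory |
|---|---|---|---|
| [HYZ24] | one arm | $\tilde\Theta\big(((n-m)^3/n^2)^{1-\alpha_P}T^{\alpha_P}\big)$ | $2\le m<n$ |
| this work | one matroid | $\tilde\Theta(R^\star)$ | $2k\le m<n$ |
| this work | two matroids | exponent $\alpha_{\lfloor P/2\rfloor}$ | $5k<m\le k^2/(100P)^8$ |
| this work | three matroids | exponent $2/3$ for $P\ge2$ | $k\le m\le k^2/(64P)$ |

The results have the following limits.

- Theorems 1 and 2 do not cover $k\le m<2k$. Unlike [HYZ24], they lose logarithmic factors in $T$.
- For $m>n/3$, the stream in Theorem 2 orders each pass according to the player's earlier memory contents. All our other hard streams are fixed in advance.
- The algorithms of Theorems 3 and 4 know the feasible family and keep an estimate for every arm. This is the less restrictive memory model discussed in [HYZ24].
- The polynomial factors in Theorem 3 match only when $m/k$ and $P$ are polylogarithmic.

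### 1.2 Overview of our algorithms and techniques

**Perturbed pessimism.** Exploring one new arm at a time is too slow. Forcing many new arms into a basis can cost much more than the sum of their individual gaps.

We give each arm a *lower* confidence bound, add a small heavy-tailed bonus, and pull the greedy set. Because the estimates are pessimistic, only the optimal arms need many samples. Because of the bonus, an arm is pulled with probability about inversely proportional to the margin by which it misses the greedy set. A matroid inequality bounds the sum of these margins over the optimal basis, even though that basis is never known to be in memory. The same subroutine serves every memory size.

**Roundtrip spanners.** With two matroids, inserting one arm into a good action may require a long chain of exchanges. We show that $5k$ stored arms supply a cheap chain for every promising arm. The algorithm alternates between a pass that explores and a pass that loads these arms.

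**Comparison with the lower bounds in [AKP22, HYZ24].** We use the pass deadlines and the truncated likelihood argument of [HYZ24]. For matchings we also use blocks at different scales, as in [AKP22]. There are two new ingredients: a counting lemma that limits parallel exploration in terms of $mP$, and a gadget in which learning one part of the stream reveals which arm to fetch from an earlier part.

### 1.3 Related work

Matroid bandits were introduced in [KWAEE14], and the offline rate $\tilde\Theta(\sqrt{knT})$ for stochastic semi-bandits appears in [KWAS15]. Pure exploration has been studied for the top $k$ arms of a stream [AW20] and for matroids without a stream [CGL16]. Recent streaming work treats gap-dependent regret [YZZ25] and sliding windows [BWWZ26] for single-arm actions. We know of no earlier regret bounds for streaming combinatorial semi-bandits.

Several of our ingredients have precedents.

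- Tracking an expected deficit, and dropping arms only from a random subset, come from [HYZ24].
- Inverse-gap sampling goes back to [AL99], and heavy-tailed perturbations are used for bandits in [HIT23].
- That pessimism needs coverage only of the optimum is familiar from offline reinforcement learning [JYW21].
- Lemma 5(c) resembles the threshold inequalities of [KW12].
- The ball growing in Lemma 10 is a standard way to build roundtrip spanners; see [RTZ08].

### 1.4 Organization of the paper

Section 2 fixes the model. Section 3 analyzes the exploration subroutine, and Sections 4 and 5 use it to prove Theorem 1. Section 6 proves Theorem 2. Sections 7 and 8 treat two and three matroids.

## 2 Preliminaries

Write $u(A)=\sum_{e\in A}u_e$, $d=n-m$ and $\lambda=\lceil20\log T\rceil$.

### 2.1 Semi-bandits in the streaming model

Let $E$ be a set of $n$ arms. The feasible sets form a downward-closed family that contains all singletons. Arm $e$ gives i.i.d. rewards in $[0,1]$ with mean $\mu_e$, independently of the other arms.

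Each pass presents every arm once, in an order that may depend on what happened in earlier passes. Between rounds, the player may drop stored arms and advance the stream, storing or skipping each arrival. At most $m$ arms are stored at any time.

In round $t$, the player pulls a feasible set $A_t$ of stored arms and sees the reward of each of them. Let $B^*$ be a feasible set of largest mean, and let $\mathrm{OPT}=\mu(B^*)$. The regret is $\mathbb E\sum_t(\mathrm{OPT}-\mu(A_t))$. We write $\mathrm{OPT}(S)$ for the optimum over feasible subsets of $S$.

### 2.2 Schedules

For $0<H\le T$ and $q\ge0$, the *$(H,q)$-schedule* is $L_j=H(T/H)^{(2-2^{1-j})\alpha_q}$ for $1\le j\le q+1$. It is nondecreasing and satisfies
$$L_1=H^{1-\alpha_q}T^{\alpha_q}\ge\sqrt{HT},\qquad L_{j+1}\sqrt{H/L_j}=L_1,\qquad L_{q+1}=T.\tag{1}$$
Let $q_0=\lceil\log_2\log_2T\rceil$. If $q\ge q_0$ and $H\ge1/T$, then $L_1=O(\sqrt{HT})$. So our algorithms never need more than $q_0$ phases.

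### 2.3 Matroids

For $u\in\mathbb R_{\ge0}^E$, let $\mathrm{val}(u)$ be the largest weight of an independent set, and let $E_x(u)=\{e:u_e\ge x\}$. The greedy property says that if $B$ attains $\mathrm{val}(u)$, then $B\cap E_x(u)$ spans $E_x(u)$ for every $x>0$. Hence
$$\mathrm{val}(u)=\int_0^\infty\mathrm{rank}(E_x(u))\,dx.\tag{2}$$

The *price* $\theta_e(u)$ is the largest $x>0$ such that $E_x(u)\setminus\{e\}$ spans $e$. It is $0$ if there is no such $x$.

**Lemma 5.**

(a) The price $\theta_e(u)$ is nondecreasing in $u$ and does not depend on $u_e$.

(b) If $u_e>\theta_e(u)$, every maximum-weight independent set contains $e$.

(c) For every $\xi\in\mathbb R^E_{\ge0}$, we have $\sum_{e\in B^*}(\theta_e(\mu+\xi)-\mu_e)_+\le\xi(E)$.

*Proof.* Part (a) is immediate. For (b), if a maximum-weight set omits $e$, then its elements of weight at least $u_e$ span $e$, so $\theta_e(u)\ge u_e$.

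For (c), let $u=\mu+\xi$. Every $e\in B^*$ with $\max\{\theta_e(u),\mu_e\}\ge x$ lies in the span of $E_x(u)$. Since $B^*$ is independent, there are at most $\mathrm{rank}(E_x(u))$ such elements. Integrating over $x$ gives
$$\sum_{e\in B^*}\max\{\theta_e(u),\mu_e\}\le\mathrm{val}(u)\le\mu(B^*)+\xi(E).\qquad∎$$

### 2.4 Change of measure

**Lemma 6.** Let $\mathbb Q$ and $\mathbb Q'$ be products of at most $N$ Bernoulli laws with means in $[\frac12,\frac34]$, where corresponding means differ by at most $\delta$. If $a\ge1$ and $N\delta^2\le1/(100a)$, then every $[0,1]$-valued function $f$ satisfies $\mathbb E_{\mathbb Q}f\le3\,\mathbb E_{\mathbb Q'}f+\exp(-a)$.

*Proof.* Under $\mathbb Q$, the log-likelihood ratio is a sum of independent terms. Each has absolute value at most $4\delta$ and mean at most $6\delta^2$. By Hoeffding's inequality, the sum exceeds $1.06<\log3$ with probability at most $\exp(-1/(32N\delta^2))\le\exp(-a)$. ∎

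To apply the lemma, draw each arm's sequence of rewards in advance. Suppose an event is determined by the history up to a stopping time, and implies that $e$ has been pulled at most $N$ times by then. Such an event depends on the rewards of $e$ only through the first $\lfloor N\rfloor$ of them.

## 3 The Exploration Subroutine

Our matroid algorithms keep an independent set $B$ of stored arms, and a *certificate* $y_e$ for each $e\in B$. The certificate is meant to be a lower bound on $\mu_e$. All other arms have $y_e=0$. We call $\mathrm{OPT}-y(B)$ the *deficit*.

> **Explore$(W,\ell,\nu)$.** Here $W$ is a set of stored arms, $\ell\le2T$ is an integer, and $\nu\ge\max\{k,|W|/2\}$. Let $\beta=\sqrt{k/(\nu\ell)}$.
>
> 1. Repeat for $\ell$ rounds:
>    - For each $e\in W$, draw $J_e$ uniformly from $\{1,\dots,\ell\}$ and set $\xi_e=\beta\ell/J_e$.
>    - Pull a maximum-weight independent subset of $B\cup W$ under the weights $y+\xi\mathbf 1_W$.
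>    - For each pulled $e\in W$, set $y_e\leftarrow\max\{y_e,\hat\mu_e-\sqrt{\lambda/N_e}\}$, where $N_e$ and $\hat\mu_e$ are its sample count and empirical mean in this call.
> 2. Replace $B$ by a maximum-weight independent subset of $B\cup W$ under $y$. Erase all other certificates.

With independent bonuses $\xi_e$ distributed as above, define
$$\psi_e(S)=\mathbb E_\xi\big(\theta_e(\mu+\xi\mathbf 1_S)-\mu_e\big)_+.$$
By Lemma 5, $\psi_e(S)$ is nondecreasing in $S$ and does not depend on whether $e\in S$. Since $\mathbb E\xi_e\le\beta\lambda$, the lemma also gives
$$\sum_{e\in B^*}\psi_e(S)\le|S|\beta\lambda.\tag{3}$$

Define the increasing concave function
$$F(\psi)=8\lambda\sqrt{\frac{1+\psi/\beta}{\ell}}+\frac{108\lambda^2}{\beta\ell}.$$
By Cauchy–Schwarz, for nonnegative numbers $\psi_e$,
$$\sum_{e\in B^*}\psi_e\le\nu\beta\lambda\quad\Longrightarrow\quad\sum_{e\in B^*}F(\psi_e)=O\big(\lambda^2\sqrt{k\nu/\ell}\big).\tag{4}$$

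Our algorithms make $O(T^2)$ calls. In the analysis we let them run beyond round $T$, which can only increase the regret. We also ignore failure events of total probability $O(T^{-10})$, whose contribution is negligible.

**Lemma 7.**

(a) The expected regret in each round of a call is at most the deficit at the start of the call plus $2\lambda\sqrt{k\nu/\ell}$.

(b) After step 1, every $e\in W$ satisfies $0\le\mu_e-y_e\le F(\psi_e(W))$.

(c) Over consecutive calls, $y(B)$ never decreases. After each call, $y(B)\ge\bar y(B^*)$, where $\bar y_e$ is the largest certificate that $e$ has held.

*Proof.* Draw the rewards for each call and arm in advance. By Hoeffding's inequality, we may assume that every empirical mean of $N$ samples is within $\sqrt{\lambda/N}$ of the truth. Fix such rewards. Then $y\le\mu$ at all times, and an arm of $W$ with $i\ge0$ samples has
$$\mu_e-y_e\le x_i:=3\sqrt{\lambda/(i+1)}.$$

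(a) The pulled set $A$ satisfies $\mu(A)\ge y(A)\ge y(B)-\xi(W)$. Moreover, $\mathbb E\,\xi(W)\le2\nu\beta\lambda$.

(b) Suppose $e$ has $i$ samples, and let $Y=(\theta_e(\mu+\xi\mathbf 1_W)-\mu_e)_+$. By Lemma 5, $Y$ is independent of $\xi_e$, and $e$ is pulled whenever $\xi_e>Y+x_i$. For $v>0$ we have $\Pr(\xi_e>v)\ge\beta/(\beta+v)-1/\ell$. By Jensen's inequality, $e$ is pulled with conditional probability at least $p_i-1/\ell$, where
$$p_i=\frac{\beta}{\beta+\psi_e(W)+x_i}.$$

So, except with probability $\exp(-\lambda)$, at most $3\lambda/p_i$ rounds begin with exactly $i$ samples of $e$. Indeed, this is trivial if $p_i<2/\ell$, and otherwise each round succeeds with probability at least $p_i/2$.

Let $N$ be the final sample count. Summing over $0\le i\le N$ gives
$$\ell\le3\lambda(N+1)\big(1+\psi_e(W)/\beta\big)+18\lambda^{3/2}\sqrt{N+1}/\beta.$$
One of the two terms is at least $\ell/2$. In either case, $x_N\le F(\psi_e(W))$.

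(c) Step 2 can retain the old set $B$, so $y(B)$ never decreases. By induction and the greedy property, $B\cap E_x(y)$ spans $E_x(\bar y)$ after every call, for every $x>0$. Now (2) gives $y(B)\ge\mathrm{val}(\bar y)\ge\bar y(B^*)$. ∎

For a stored set $S$ and $1\le L\le T$, define **Learn$(S,L)$** as follows. Start from $B=\emptyset$ and call Explore$(S,\ell,n)$ for $\ell=1,2,4,\dots$, ending with the first $\ell\ge L$. This takes at most $4L$ rounds.

Apply Lemma 7, (3) and (4) to the matroid restricted to $S$. *Relative to $\mathrm{OPT}(S)$*, the expected deficit after a call of length $\ell$ is $\tilde O(\sqrt{kn/\ell})$. So Learn has regret $\tilde O(\sqrt{knL})$ and ends with expected deficit $\tilde O(\sqrt{kn/L})$, both relative to $\mathrm{OPT}(S)$.

## 4 Upper Bound Analysis for the Large Memory Case

Suppose $m\ge2n/3$. Let $h=\max\{d,k\}$, so that $h+k\le m$. Use the $(H,q)$-schedule with $H=h^3/(n^2k)$ and $q=\min\{P,q_0\}$. Since $T\ge n^2$, we have $H\ge1/T$ and $L_1\ge1$.

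### 4.1 The algorithm

Store the first $m$ arms, and let $D_0$ be the set of the other $d$. For $j=1,\dots,q$, with memory $S_j=E\setminus D_{j-1}$, do the following.

1. Run Learn$(S_j,L_j)$.
2. Choose a uniformly random $W\subseteq S_j$ of size $h+k$. Run Explore$(W,\lceil L_j\rceil,h+k)$.
3. Drop a uniformly random set $D_j\subseteq W\setminus B$ of size $d$.
4. Advance to the end of pass $j$, storing the arms of $D_{j-1}$.

Finally, run Learn$(E\setminus D_q,T)$. The algorithm keeps the names of at most $2d\le m$ dropped arms, so it is compact.

### 4.2 The analysis

**Lemma 8.** $\mathbb E[\mathrm{OPT}-\mathrm{OPT}(E\setminus D_j)]=\tilde O\big(\frac dn\sqrt{kh/L_j}\big)$.

*Proof.* Let $y$ be the certificates in the last call of phase $j$, just before erasure. Let $u$ equal $y$ on $D_j$ and $\mu$ elsewhere.

Each $e\in D_j$ with $y_e>0$ is spanned by elements of $B$ whose certificates, and hence whose means, are at least $y_e$. These elements lie outside $D_j$. So deleting $D_j$ changes none of the ranks in (2), and
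$$\mathrm{OPT}(E\setminus D_j)=\mathrm{val}(u)\ge\mathrm{OPT}-\sum_{e\in B^*\cap D_j}(\mu_e-y_e).$$

Condition on $S_j$. An arm of $S_j$ enters $W$ with probability $(h+k)/m$. Whatever happens during exploration, it is then dropped with probability at most $d/h$. The product of these two numbers is at most $3d/n$.

By monotonicity, $\mathbb E[\psi_e(W)\mid e\in W]\le\mathbb E\psi_e(W)$, because the conditioning makes $W\setminus\{e\}$ a smaller uniform subset. By Lemma 7(b) and concavity, the expected loss is therefore at most
$$\frac{3d}{n}\sum_{e\in B^*}F\big(\mathbb E\psi_e(W)\big).$$
Now apply (3) and (4). ∎

Since $h\min\{k,d\}=kd$, the bound of Lemma 8 equals $\tilde O(\min\{k,d\}\sqrt{H/L_j})$. We also have $\mathrm{OPT}-\mathrm{OPT}(S_1)\le\min\{k,d\}$.

Phase $j$ lasts at most $6L_j$ rounds and has regret $\tilde O(\sqrt{knL_j})$ relative to $\mathrm{OPT}(S_j)$. The same holds for the final run, with $j=q+1$. The total regret is thus
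$$\tilde O\Big(\sqrt{knT}+\min\{k,d\}\Big(L_1+\sum_{j=1}^qL_{j+1}\sqrt{H/L_j}\Big)\Big).$$
By (1) and $\kappa\le k$, this is $\tilde O(R^\star)$.

## 5 Upper Bound Analysis for the Small Memory Case

Suppose $m<2n/3$. It suffices to obtain regret $\tilde O(k(n/\kappa)^{1-\alpha_P}T^{\alpha_P})$.

### 5.1 The algorithm

There are $q=\min\{P,q_0\}$ phases. If $P<2q\lambda$, let $Q=1$ and give each phase one pass. Otherwise, let $Q=\min\{\lfloor P/(q\lambda)\rfloor,\lceil n/m\rceil\}$ and give each phase $Q\lambda$ passes. Set
$$\nu=\min\{n/Q,\,km\},\qquad H=\frac{\nu n}{mk}=\tilde\Theta(n/\kappa),$$
and use the $(H,q)$-schedule. Note that $\nu\ge m/2\ge k$ and $L_j\ge H\ge n/m$.

Start with $B=\emptyset$. In each pass of phase $j$, do the following.

1. Select each arrival independently with probability $1/Q$.
2. Collect the selected arms into windows of $m-k$ arms. The last window of a pass may be smaller.
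3. On each window $W$, call Explore$(W,\ell_j,\nu)$ with $\ell_j=\lceil L_jm/n\rceil$. Then drop all arms outside $B$.

After the last phase, pull $B$ in every round.

### 5.2 The analysis

Fix a phase $j$. Except with negligible probability, every arm is selected in some pass of the phase. For $e\in B^*$, let $W_e$ be its first window. We bound $\sum_{e\in B^*}\mathbb E\psi_e(W_e)$ in two ways.

First, (3) bounds each term by $m\beta\lambda$, so the sum is at most $km\beta\lambda$.

Second, draw the selection coins in advance, one for each arm and pass. Whatever the order of the stream, $W_e$ is contained in the set of arms selected in the first pass that selects $e$. Apart from $e$ itself, this set is distributed as an independent sample $G\subseteq E$ of rate $1/Q$. Hence $\mathbb E\psi_e(W_e)\le\mathbb E\psi_e(G)$. By (3), the sum is at most $(n/Q)\beta\lambda$.

The sum is therefore at most $\nu\beta\lambda$. By Lemma 7(b,c), concavity and (4), the expected deficit after phase $j$ is
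$$\tilde O\big(\sqrt{k\nu/\ell_j}\big)=\tilde O\big(k\sqrt{H/L_j}\big).$$

The number of windows in a phase depends only on that phase's coins, and its mean is $\tilde O(n/m)$. So phase $j$ has expected length $\tilde O(L_j)$, independently of the deficit with which it starts. By Lemma 7(a,c) and (1), the regret is
$$\tilde O\Big(kL_1+\sum_{j=1}^qL_{j+1}\,k\sqrt{H/L_j}\Big)=\tilde O(kL_1).$$
This completes the proof of Theorem 1. ∎

## 6 Lower Bound Analysis

### 6.1 Informal elaboration

Consider a partition matroid, in which an action takes at most one arm from each of $k$ classes. Let the classes arrive one after another.

Once the stream has left a class, the player can explore only the arms of that class that it carried along. To examine a constant fraction of the class in $P$ visits, it must carry about $n/(kP)$ arms each time. So about $mPk/n$ classes can be explored at once, in addition to the class currently arriving. This is the origin of $\kappa$.

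### 6.2 A bound on parallel exploration

**Lemma 9.** Let a set $Y$ of arms be divided into classes, with every feasible set containing at most one arm of each class. Suppose that, over all passes, the arrivals of $Y$ form at most $V$ runs of consecutive arms from a single class. Then for all $h,N>0$, at most
$$Vh+(1+m/h)\,t/N$$
arms of $Y$ are pulled more than $N$ times in the first $t$ rounds.

*Proof.* Attribute each stored arm of $Y$ to the run in which it was last loaded. After a run ends, the set of stored arms attributed to it can only shrink. Mark the members of this set at the first moment after the run at which it has size at most $h$. At most $Vh$ arms are ever marked.

In any round, a pulled arm that is never marked belongs either to the run in progress or to a finished run with more than $h$ stored arms. There are at most $1+m/h$ such runs, and each supplies at most one pulled arm. So unmarked arms receive at most $(1+m/h)t$ pulls in total. ∎

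### 6.3 The hard streams

Each pass $j$ contains a *checkpoint*. Let $\tau_j$ be the number of rounds played before it, with $\tau_j=T$ if it is never reached. Put $\tau_{P+1}=T$. Given $S\subseteq E$, call an arm $e$ *free* if $S\setminus\{e\}$ does not span it.

We construct matroids and streams with the following properties, for parameters $z$, $r\le k$ and $D\le z^2$.

- **(A)** A fixed set of rank $r$ is out of memory in the first $\tau_1$ rounds. For each $1\le j\le P$, at least $z$ arms are out of memory in all rounds of $(\tau_j,\tau_{j+1}]$.
- **(B)** For every $N>0$, at most $z/4$ arms are pulled more than $N$ times in the first $DN$ rounds.
- **(C)** If $|S|<k/100$, at most $z/4$ arms are not free.

**The partition stream.** Take $k$ classes whose sizes differ by at most one. Split $E$ into sets $E_1,E_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, each meeting every class. Odd passes present $E_1$ and then $E_2$, and even passes do the reverse. Each half arrives class by class. The checkpoint is the end of the first half. Set
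$$z=n/12,\qquad r=k,\qquad D=z/(1536\kappa).$$

If $\kappa=k$, then (B) holds because each round has at most $k$ pulls. Otherwise, apply Lemma 9 with $V=2kP$ and $h=z/(8V)$. The count is at most $z/8+(1+192mPk/n)D\le z/4$.

Property (C) holds because each class has at most $2n/k$ arms.

Property (A) holds when $m\le n/3$. The fixed set is $E_2$. The first half of pass $j$ does not reappear before the next checkpoint, and at least $\lfloor n/2\rfloor-m\ge z$ of its arms are not stored.

**The uniform stream.** For $m>n/3$, let all sets of size at most $k$ be independent. Set
$$z=\lceil d/2\rceil,\qquad r=\min\{k,z\},\qquad D=\max\{1,z/(4k)\}.$$
Properties (B) and (C) are immediate.

Pass $j$ ends with a set $Z_j$ of $z$ arms, where $Z_1$ is fixed. Its checkpoint comes just after the first arm of $Z_j$ is stored or skipped. At that moment at least $d$ arms are out of memory, and at most $z-1$ of them are still to come in this pass. Choose $Z_{j+1}$ among the other $d-z+1\ge z$. This gives (A).

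Use the partition stream if $m\le n/3$, and the uniform stream otherwise. Define $H$ by
$$r\sqrt H=\frac{kz}{n}\sqrt D.\tag{5}$$
In both cases $H\le n$, $r=\Theta(\min\{k,d\})$ and $H=\Theta\big((d+k)^3/(n^2\kappa)\big)$.

### 6.4 Regret lower bound

*Proof of Theorem 2.* It suffices to prove a lower bound for each of the two terms of $R^\star$.

**The first term.** For $s\ge2$ arms and $T\ge s$, there is a prior on Bernoulli instances under which every algorithm has regret $\Omega(\sqrt{sT})$ [ACFS02, proof of Theorem 5.1]. Independent copies on the $k$ classes of the partition matroid give $\Omega(\sqrt{knT})$.

**The second term, for $P\le q_0$.** Use the $(H,P)$-schedule, and set
$$u=P+2,\quad t_j=\frac{jL_j}{u},\quad N_j=\frac{L_j}{D},\quad\delta_j=\frac1{10\sqrt{\lambda N_j}},\quad\rho=\frac{k}{200u^2n}.$$
By (1) and (5), $L_1\ge n\sqrt H\ge z\sqrt D\ge D$. Hence $\delta_j\le1/10$.

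Assign types to the arms independently. For each $1\le j\le P$, an arm has type $j$ with probability $\rho$, and then has Bernoulli rewards with mean $\frac12+\delta_j$. All other arms are fair coins. Let $S$ be the set of arms that have a type. By Markov's inequality, $\Pr(|S|\ge k/100)\le1/(2u)$.

Adding the free elements of $S$ to an independent subset of $S$ keeps it independent, and the result extends to a basis. So every action $A$ satisfies
$$\mathrm{OPT}-\mu(A)\ge\sum_{e\in S\setminus A,\ e\text{ free}}\big(\mu_e-\tfrac12\big).\tag{6}$$

Since $\tau_{P+1}>t_{P+1}$, one of the events
$$\mathcal B_0=\{\tau_1>t_1\},\qquad\mathcal B_j=\{\tau_j\le t_j,\ \tau_{j+1}>t_{j+1}\}\quad(1\le j\le P)$$
has probability at least $1/u$.

*Case 1: it is $\mathcal B_0$.* Raise the means of the fixed set in (A) to $1$. This does not change the law of $\tau_1$. An action that avoids this set can take in $r$ of its elements by giving up at most $r$ others, so it loses at least $r/4$. The regret is at least $rL_1/(4u^2)$.

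*Case 2: it is $\mathcal B_j$ with $j\ge1$.* Let $\mathcal E_e$ be the event that $\mathcal B_j$ holds and that $e$

- is free,
- is pulled at most $N_j$ times in the first $\tau_j$ rounds, and
- is out of memory throughout $(\tau_j,\tau_{j+1}]$.

If $\mathcal B_j$ holds and $|S|<k/100$, then (A)–(C) give at least $z/2$ such arms. Thus $\sum_e\Pr(\mathcal E_e)\ge z/(4u)$.

The event $\mathcal E_e$ depends on the type of $e$ only through its first $\lfloor N_j\rfloor$ rewards. Let $\mathcal T_e=\{\mu_e\ge\frac12+\delta_j\}$. Lemma 6 compares each smaller mean with type $j$, and gives
$$\begin{aligned}\Pr(\mathcal E_e)&\le\Pr(\mathcal E_e\cap\mathcal T_e)+3\Pr(\mathcal E_e\mid e\text{ has type }j)+\exp(-\lambda)\\&\le\frac4\rho\Pr(\mathcal E_e\cap\mathcal T_e)+\exp(-\lambda).\end{aligned}\tag{7}$$
Hence $\sum_e\Pr(\mathcal E_e\cap\mathcal T_e)\ge\rho z/(32u)$.

On $\mathcal B_j$ we have $\tau_{j+1}-\tau_j\ge L_{j+1}/u$. By (6), (5) and (1), the regret is at least
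$$\frac{\rho z}{32u}\cdot\delta_j\cdot\frac{L_{j+1}}u=\Omega\Big(\frac{rL_1}{u^4\sqrt\lambda}\Big).$$

In both cases the regret is $\tilde\Omega(rH^{1-\alpha_P}T^{\alpha_P})$, as required.

**The second term, for $P>q_0$.** Now the term is $O(k\sqrt{nT/\kappa})$. Use the partition stream, for which (B) and (C) hold for every $m$. If $D<2$, then $n/\kappa=O(1)$ and the first term already suffices.

Otherwise, let $N=T/D\le T/2$ and $\delta=1/(10\sqrt{\lambda N})$. Give each arm mean $\frac12+\delta$ with probability $\rho=k/(200n)$, and mean $\frac12$ otherwise. Let $\mathcal E_e$ be the event that $e$ is free and is pulled at most $N$ times in the whole game.

By (B) and (C), $\sum_e\Pr(\mathcal E_e)\ge n/4$. Inequality (7) holds as before. On $\mathcal E_e$, arm $e$ is missing from at least $T/2$ actions. So (6) gives regret
$$\Omega(\rho n\delta T)=\tilde\Omega\big(k\sqrt{nT/\kappa}\big).\qquad∎$$

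## 7 Two Matroids

### 7.1 Upper bound analysis

We use two classical facts; see [Sch03, Chapters 39 and 41].

- **Brualdi.** For bases $A,B$ of a matroid, there is a bijection $\phi:A\setminus B\to B\setminus A$ such that every $B-\phi(x)+x$ is a basis.
- **Edmonds.** The intersection of the base polytopes of two matroids is the convex hull of their common bases.

Given weights $w$, the *gap* of a feasible set is the largest feasible weight minus its own weight.

**Lemma 10.** For all $w$ and $\Delta>0$, there is a set $K$ of at most $5k$ arms with the following property. If $e$ lies in a feasible set of gap at most $\Delta$, then it lies in a feasible set $A_e\subseteq K\cup\{e\}$ of gap at most $(2\log_2k+3)\Delta$.

*Proof.* Add $k$ dummy coloops of weight zero to both matroids, and truncate both to rank $k$. The common bases are then the feasible sets padded with dummies. Let $B$ be a heaviest common basis.

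Define a directed multigraph on $B$, allowing loops. For $x\notin B$, add an arc $b\to b'$ with label $x$ and length $w_b-w_x$ whenever $B-b+x$ is a basis of the first matroid and $B-b'+x$ is a basis of the second.

*Closed walks give actions.* Consider a closed walk of length $\Lambda$, with $p$ arcs $b_i\to b_{i+1}$ labelled $x_i$. The point
$$\frac1p\sum_i\mathbf 1_{B-b_i+x_i}=\frac1p\sum_i\mathbf 1_{B-b_{i+1}+x_i}$$
lies in both base polytopes. By Edmonds' theorem, it is the mean of a random common basis inside $B\cup\{x_1,\dots,x_p\}$. This basis has expected gap $\Lambda/p$ and contains $x_1$ with probability at least $1/p$.

Gaps are nonnegative. So $\Lambda\ge0$, and some such basis contains $x_1$ and has gap at most $\Lambda$. As there is no negative cycle, vertex potentials make all arc lengths nonnegative without changing the length of any closed walk. We use these lengths from now on.

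*Actions give cycles.* Let $A$ be a common basis, and let $\phi_1,\phi_2$ be its Brualdi bijections in the two matroids. The arcs $\phi_1(x)\to\phi_2(x)$ for $x\in A\setminus B$ form disjoint cycles whose total length is the gap of $A$. So each arm $e\notin B$ as in the statement labels an arc on a cycle of length at most $\Delta$.

*Sparsifying.* Repeat the following until no vertex remains.

1. Pick a vertex $v$. Let $U_i$ be the set of vertices whose distances to and from $v$ in the remaining graph sum to at most $i\Delta$.
2. Choose $0\le i\le\log_2k$ with $|U_{i+1}|\le2|U_i|$.
3. Keep shortest-path trees into and out of $v$ that span $U_{i+1}$. They stay inside $U_{i+1}$, so they have at most $4|U_i|$ arcs.
4. Delete $U_i$.

At most $4k$ arcs are kept. Let $K$ consist of $B$ and the labels of these arcs, without the dummies.

For $e\in B$, take $A_e$ to be $B$ without its dummies. Otherwise, let $b\to b'$ be an arc labelled $e$ on a cycle of length at most $\Delta$. When a vertex of this cycle is first deleted, the whole cycle lies in the current $U_{i+1}$. The kept trees then lead from $b'$ to $b$ within length $2(i+1)\Delta$. Together with the arc, this gives a closed walk of length at most $(2\log_2k+3)\Delta$. That walk yields $A_e$. ∎

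*Proof of Theorem 3(1).* The case $P=1$ is trivial. Otherwise, replace $q$ by $\min\{q,q_0\}$ and use the $(n,q)$-schedule. Let $\epsilon_j=\sqrt{\lambda n/L_j}$. Initially all arms are active, $K=\emptyset$ and $A_e=\{e\}$. Phase $j$ has three steps.

1. Make one pass while holding $K$. When an active arm $e$ arrives, pull $A_e$ for $\lceil L_j/n\rceil$ rounds and record the empirical mean of $e$.
2. Apply Lemma 10 to the active arms, with these means and $\Delta=2k\epsilon_j$. An arm stays active if it lies in a feasible set of empirical gap at most $\Delta$.
3. Make a second pass to load the new $K$. In the last phase, load the empirical optimum instead, and pull it until the end.

With high probability, all estimates of phase $j$ are accurate to within $\epsilon_j$. Then $B^*$ always stays active. Every action in phase $j+1$, or after the last phase if $j=q$, has true gap $\tilde O(k\epsilon_j)$. By (1), the regret is $\tilde O(kL_1+\sum_jkL_{j+1}\epsilon_j)=\tilde O(kL_1)$. ∎

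### 7.2 Lower bound analysis

*Proof of Theorem 3(2).* Set
$$u=100P,\qquad w=\Big\lceil\frac{u^6m}k\Big\rceil,\qquad c=\Big\lfloor\frac k{uw}\Big\rfloor,\qquad s=w\Big\lfloor\frac n{ucw}\Big\rfloor.$$
The assumptions give $w\le2k/u^2$ and
$$\frac{k^2}{4u^7m}\le c\le\frac{k^2}{u^7m},\qquad cw^2\ge\frac{u^5m}2,\qquad\frac n{2u}\le cs\le\frac nu,\qquad m\le\frac{cs}{u^4}.\tag{8}$$

**The graph.** A *gadget* has vertices $x,y$ and $a_i,a_i',b_i,b_i'$ for $1\le i\le w$. Its edges are:

- $s/w$ parallel *row selectors* $xa_i$ and $s/w$ parallel *column selectors* $b_iy$, for each $i$;
- *fillers* $a_ia_i'$ and $b_ib_i'$, for each $i$;
- a *link* $a_i'b_{i'}'$, for each pair $i,i'$.

The gadget is bipartite. A perfect matching consists of one row selector, one column selector, the unique link that they determine, and $2w-2$ fillers.

The graph has blocks $0,\dots,q$, each made of $c$ disjoint gadgets. It has at most $n$ edges and matching number at most $k$. Let $X_j$ and $Y_j$ be the links and the selectors of block $j$. Every pass presents the fillers and then
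$$X_q,\ Y_q,\ X_{q-1},\ Y_{q-1},\ \dots,\ X_0,\ Y_0.$$
The row selectors of each gadget are consecutive, and so are its column selectors.

Apply Lemma 9 to $Y_j$, with $V=2cP$ and $h=s/(2u^5)$. By (8) and $n\ge k^2$, we have $m/h\le1$. Put $D=cs/(4u^4)$. Then at most $cs/u^4$ arms of $Y_j$ are pulled more than $N$ times in the first $DN$ rounds.

**The rewards.** Use the $(D,q)$-schedule, and put $L_0=0$ and $N_j=L_j/D$. Let $\delta_0=1/4$, and let $\delta_j=1/(20\sqrt{\lambda N_j})$ for $j\ge1$. By (1), $\delta_jL_{j+1}\ge L_1/(20\sqrt\lambda)$ for all $0\le j\le q$.

Each arm of $Y_j$ is independently *planted* with probability $\rho=u/s$, and then has Bernoulli rewards with mean $\frac12+\delta_j$. All other arms are fair coins.

A link is *useful* if two planted selectors determine it. A gadget is *live* if it has a useful link. In a live gadget of block $j$, a matching without a useful link loses at least $\delta_j$. A gadget fails to be live with probability at most $2\exp(-u)$. So with probability at least $1-1/u$, block $j$ has at least $3c/4$ live gadgets.

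Suppose for contradiction that the regret is at most $R=cL_1/(80u\sqrt\lambda)$. Fix $j$.

**Many useful links must be stored in time.** Some fixed round $r_j\le L_{j+1}$ has expected regret at most $2R/L_{j+1}$. By Markov's inequality, its regret is at least $c\delta_j/2$ with probability at most $1/u$. Hence, with probability at least $1-2/u$, at least $c/4$ useful links of block $j$ are stored in round $r_j$.

**They cannot be found before $Y_j$ is read again.** Let $\sigma_j$ be the earlier of two moments: round $r_j$, and the moment just before the first arrival from $Y_j$ after round $\lfloor L_j\rfloor$.

Call an arm of $Y_j$ *heavy* if it is pulled more than $N_j$ times by $\sigma_j$. A heavy arm either exceeded this count by round $\lfloor L_j\rfloor$ or was stored in that round. So there are at most $cs/u^4+m\le2cs/u^4$ heavy arms.

Take a row selector $e$ and a column selector $f$ of one gadget in block $j$. Let $\mathcal E_{ef}$ be the event that one of them is heavy or that their link is stored at $\sigma_j$. By (8), the number of these events that occur is at most
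$$s\cdot\frac{2cs}{u^4}+m\Big(\frac sw\Big)^2\le\frac{3cs^2}{u^4}.$$

The complement of $\mathcal E_{ef}$, and hence the event itself, depends on $e$ and $f$ only through their first $\lfloor N_j\rfloor$ rewards. Lemma 6, averaged over whether $e$ and $f$ are planted, gives
$$\Pr(\mathcal E_{ef}\mid e,f\text{ planted})\le3\Pr(\mathcal E_{ef})+\exp(-\lambda).$$
The expected number of useful links of block $j$ stored at $\sigma_j$ is therefore at most
$$\rho^2cs^2\big(9/u^4+\exp(-\lambda)\big)\le10c/u^2.$$
With probability at least $1-1/u$, the number is less than $c/4$.

**Counting passes.** With probability at least $1-3/u$, both conclusions hold for block $j$. Then $\sigma_j$ precedes round $r_j$, and a useful link is loaded between them. So between rounds $\lfloor L_j\rfloor$ and $\lfloor L_{j+1}\rfloor$, an arm of $Y_j$ arrives and later an arm of $X_j$ arrives.

Since $3(q+1)/u<1$, with positive probability this happens for every $j$. The stream then visits $Y_0,X_0,Y_1,X_1,\dots,Y_q,X_q$ in this order. That is the reverse of their order within a pass, so it takes $2q+2>P$ passes, a contradiction.

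The regret therefore exceeds $R$. Substituting (8) and $L_1=D^{1-\alpha_q}T^{\alpha_q}$ proves the claim. ∎

## 8 Three Matroids

*Proof of Theorem 4.* For the upper bound, pull each arm alone $\lceil(T/n)^{2/3}\rceil$ times in the first pass. In the second pass, load the empirical optimum, and pull it until the end. Its gap is $\tilde O(k(n/T)^{1/3})$ with high probability, which gives the bound.

For the lower bound, let $w=k/2$. For $1\le i,j\le w$, the arms are the hyperedges
$$a_{ij}=\{x_i,y_j,z\},\qquad b_{ij}=\{x_i',y_j',z'\},\qquad\{x_i,x_i'\},\qquad\{y_j,y_j'\}.$$
The feasible sets are the matchings. Each hyperedge meets each of the three vertex sets $\{x_i,y_i'\}_i$, $\{y_i,x_i'\}_i$ and $\{z,z'\}$ at most once. So the matchings form an intersection of three partition matroids.

The largest matchings have size $2w$, and each pair $a_{ij},b_{ij}$ lies in one of them. A matching that contains $a_{ij}$ but not $b_{ij}$ has size at most $2w-1$.

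Every pass presents the $a$'s as one segment, then the $b$'s as another, and then the other arms. When a pair is first stored together, one of its members has been in memory since the current segment began. So at most $2mP\le w^2/8$ pairs are ever stored together.

Let $R>0$ bound the worst-case regret. First let all arms be fair coins. Each pull of an $a_{ij}$ without its partner costs at least $1/2$, so the expected number of such pulls is at most $2R$. By averaging, some pair is stored together with probability at most $1/4$ and has at most $4R/w^2$ such pulls in expectation.

Let $N=16R/w^2$. With probability at least $1/2$, this pair is never stored together and $a_{ij}$ is pulled at most $N$ times.

Now raise the mean of $a_{ij}$ by $\delta=\min\{1/4,(200N)^{-1/2}\}$. By Lemma 6 with $a=2$, the same event still has probability at least $1/9$. On this event, every round loses at least $\delta$. Hence $R\ge\delta T/9$, which gives
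$$R=\Omega\big(\min\{T,(wT)^{2/3}\}\big)=\Omega(n^{1/3}T^{2/3}).\qquad∎$$
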